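# A Direct Proof of Pickenhain's Sufficiency Theorem for Weak Local Minima in Multidimensional Control Problems with Mixed Restrictions

Claude

*Autonomous unpublished manuscript*

Pickenhain [14] proved a second-order criterion for weak local minimality in multidimensional control problems with mixed state-control restrictions. It concerns a process with continuous control on a bounded domain. It assumes linearly independent active constraint gradients, smooth restrictions, a $C^{1,1}$ Pontrjagin function whose generalized Hessian is closed and locally bounded, the first-order conditions, and a strict matrix inequality of Riccati type. We prove this theorem in full from one integral identity and one compactness argument, without stability theory for parametric programs and without a nonsmooth chain rule. The same hypotheses also yield quadratic growth of the cost near the process.

Key words: *Second-order sufficient conditions, multidimensional optimal control, excess function*

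AMS subject classification: 49 K 20, 49 J 52

## 1. Introduction

We consider the control problem (P) on a bounded domain $\Omega\subset\mathbb R^m$ with piecewise smooth boundary:

$$\text{Minimize}\quad J(x,u)=\int_\Omega r(t,x(t),u(t))\,dt \tag{1}$$

under the conditions

$$x_{t_\alpha}(t)=g_\alpha(t,x(t),u(t))\quad\text{a.e. on }\Omega\quad(\alpha=1,\dots,m), \tag{2}$$

$$f_i(t,x(t),u(t))\ge 0\quad\text{a.e. on }\Omega\quad(i=1,\dots,l), \tag{3}$$

$$x=\varphi\quad\text{on }\partial\Omega. \tag{4}$$

The data $r,g_\alpha,f_i$ are continuous. A state $x:\bar\Omega\to\mathbb R^n$ is continuous and piecewise $C^1$, and a control $u:\bar\Omega\to\mathbb R^q$ is piecewise continuous. The pieces are the closures of finitely many subdomains with piecewise smooth boundary. Such a pair is *admissible* if it satisfies (2)–(4). This is the setting of [14], where the boundedness of $\Omega$ is tacit.

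**Definition 1.** An admissible pair $(x^0,u^0)$ with continuous $u^0$ is a *weak local minimum* if, for some $\epsilon>0$, we have $J(x,u)\ge J(x^0,u^0)$ for all admissible pairs with $\sup|x-x^0|<\epsilon$ and $\sup|u-u^0|<\epsilon$.

PICKENHAIN [14, Theorem 2] obtains her criterion by inserting a quadratic function into the dual problem of KLÖTZLER [8]. This produces a nonlinear program for each $t\in\bar\Omega$. A theorem of KLATTE and TAMMER [7] gives optimality in that program within some radius $\epsilon(t)$. The main difficulty is to show $\inf\epsilon(t)>0$. That step is taken from PICKENHAIN and TAMMER [15] and rests on the strong stability theory of KOJIMA [9]. In addition, the continuity of the multipliers is quoted from ROBINSON [16], and the Hessians are estimated by the calculus of CLARKE [1]. For one independent variable and smooth data, related criteria are due to ORRELL and ZEIDAN [12] and to MAURER and PICKENHAIN [10]; see also OSMOLOVSKII [13].

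We keep the quadratic function of [14], but use none of the results just listed. Two observations shorten the argument.

- The restrictions enter only through the products $\lambda_i(t)f_i$ with their multipliers. These products vanish along the reference pair for every $t$, so the changes of the active set need not be followed.
- Taylor's formula is applied to the Pontrjagin function itself, in all its variables. The Riccati matrix then arises by a linear substitution in a quadratic form.

The individual devices are classical and are credited where they occur. Apart from elementary calculus, the proof uses only the theorems of Gauss, Fubini and Rademacher.

## 2. Representation of the cost by an excess function

Write $w=(\xi,v)\in\mathbb R^n\times\mathbb R^q$, $\eta=(\eta^1,\dots,\eta^m)\in\mathbb R^{mn}$ and $\zeta=(w,\eta)$. We fix

- an admissible pair $w^0=(x^0,u^0)$ with continuous $u^0$,
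- vector functions $p^\alpha\in C^1(\bar\Omega,\mathbb R^n)$ and symmetric matrix functions $Q^\alpha\in C^1(\bar\Omega,\mathbb R^{n\times n})$,
- functions $\lambda_i:\bar\Omega\to\mathbb R$, for which no regularity is assumed.

Put $\zeta^0(t)=(w^0(t),p(t))$. The Pontrjagin function and its extension by the restrictions are

$$H(t,\zeta)=-r(t,w)+\sum_{\alpha=1}^m\eta^{\alpha\top}g_\alpha(t,w),\qquad L(t,\zeta)=H(t,\zeta)+\sum_{i=1}^l\lambda_i(t)f_i(t,w).$$

If $\psi$ has a locally Lipschitzian gradient, its *generalized Hessian* $\partial^2\psi(\zeta)$ is the convex hull of all limits of Hessians $\nabla^2\psi(\zeta_k)$, where $\zeta_k\to\zeta$ and $\nabla\psi$ is differentiable at $\zeta_k$ (see [5]). The symbols $\nabla$ and $\partial^2$ never act on $t$.

We take the following hypotheses from [14]. The remaining one, of second order, is stated in Section 3.2.

**(W)** For some $\rho>0$, on the set $\{(t,\zeta)\mid t\in\bar\Omega,\ |\zeta-\zeta^0(t)|<\rho\}$:

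1. $\nabla H$ exists, is continuous, and is locally Lipschitzian in $\zeta$;
2. the mapping $(t,\zeta)\mapsto\partial^2H(t,\zeta)$ has closed graph and is locally bounded;
3. $\nabla f_i$ and $\nabla^2f_i$ exist and are continuous $(i=1,\dots,l)$.

**(LICQ)** At every $t\in\bar\Omega$, the gradients $\nabla f_i(t,w^0(t))$ of the restrictions with $f_i(t,w^0(t))=0$ are linearly independent.

**(K)** At every $t\in\bar\Omega$,

$$\nabla_\xi L(t,\zeta^0(t))=-\sum_{\alpha=1}^m p^\alpha_{t_\alpha}(t),\qquad \nabla_vL(t,\zeta^0(t))=0, \tag{5}$$

$$\lambda_i(t)\ge0,\qquad \lambda_i(t)f_i(t,w^0(t))=0\qquad(i=1,\dots,l). \tag{6}$$

For an increment $h=(z,y)\in\mathbb R^n\times\mathbb R^q$ define

$$T(t)h=\bigl(z,\,y,\,Q^1(t)z,\dots,Q^m(t)z\bigr),\qquad D(t)=\begin{pmatrix}\sum_\alpha Q^\alpha_{t_\alpha}(t)&0\\0&0\end{pmatrix},$$

$$\phi_i(t,h)=\lambda_i(t)f_i(t,w^0(t)+h).$$

By (6), $\phi_i(t,0)=0$ for all $t$ and $i$. Suppressing the argument of $\zeta^0$, $T$ and $D$, we introduce the *excess function*

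$$E(t,h)=L(t,\zeta^0+Th)-L(t,\zeta^0)-\nabla L(t,\zeta^0)^\top Th+\tfrac12h^\top Dh. \tag{7}$$

The following identity is the Gauss argument of [8, 14], written for increments.

**Assertion 1.** *Assume (W) and (K). If $(x,u)$ is admissible and $h(t)=(x(t),u(t))-w^0(t)$, then*

$$J(x,u)-J(x^0,u^0)=\int_\Omega\Big\{\sum_{i=1}^l\phi_i(t,h(t))-E(t,h(t))\Big\}\,dt. \tag{8}$$

**Proof.** Put $z=x-x^0$ and $\eta^\alpha=p^\alpha+Q^\alpha z$. Let $r,g_\alpha$ denote the values along $(x,u)$, and $r^0,g^0_\alpha$ those along $(x^0,u^0)$. From (6) and (5), respectively,

$$L(t,\zeta^0+Th)-L(t,\zeta^0)=r^0-r+\sum_i\phi_i+\sum_\alpha\bigl(\eta^{\alpha\top}g_\alpha-p^{\alpha\top}g^0_\alpha\bigr),$$

$$\nabla L(t,\zeta^0)^\top Th=\sum_\alpha\bigl(-z^\top p^\alpha_{t_\alpha}+(\eta^\alpha-p^\alpha)^\top g^0_\alpha\bigr).$$

Hence

$$E=r^0-r+\sum_i\phi_i+\sum_\alpha\Big\{\eta^{\alpha\top}(g_\alpha-g_\alpha^0)+z^\top p^\alpha_{t_\alpha}+\tfrac12z^\top Q^\alpha_{t_\alpha}z\Big\}.$$

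By (2), $g_\alpha-g^0_\alpha=z_{t_\alpha}$ a.e. So the last sum is the divergence of the field

$$V^\alpha=z^\top p^\alpha+\tfrac12z^\top Q^\alpha z.$$

This field is continuous and piecewise $C^1$; note that $x^0$ is $C^1$ by (2), since $u^0$ is continuous. It vanishes on $\partial\Omega$ by (4). By Gauss' theorem its divergence has integral zero, which gives (8) ∎

## 3. On a uniform estimate for the excess function

By (8), it is enough to bound $E$ by the $\phi_i$ on a ball whose radius does not depend on $t$.

### 3.1. The multipliers and Taylor's formula

The multipliers are given by a least-squares formula of the kind used by GLAD and POLAK [3].

**Assertion 2.** *Under (W), (LICQ) and (K), the function $\lambda=(\lambda_1,\dots,\lambda_l)^\top$ is continuous on $\bar\Omega$.*

**Proof.** The equations in (5) and (6) form a linear system $C(t)\lambda(t)=b(t)$. Its right-hand side $b$ is continuous, and so is the matrix $C$, which acts by

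$$C(t)\mu=\Big(\sum_i\mu_i\nabla f_i,\ \mu_1f_1,\dots,\mu_lf_l\Big)\Big|_{(t,w^0(t))}.$$

If $C(t)\mu=0$, then $\mu_i=0$ for the inactive restrictions, and (LICQ) gives $\mu=0$. Thus $C^\top C$ is invertible, and $\lambda=(C^\top C)^{-1}C^\top b$ is continuous ∎

Next we need one half of the Taylor formula of HIRIART-URRUTY, STRODIOT and NGUYEN [5]. We include its short proof.

**Assertion 3.** *Let $\nabla\psi$ be locally Lipschitzian near the segment $[a,a+d]$. Then there are a point $c$ of this segment and a matrix $B\in\partial^2\psi(c)$ with*

$$\psi(a+d)-\psi(a)-\nabla\psi(a)^\top d\le\tfrac12d^\top Bd.$$

**Proof.** By the theorems of Rademacher and Fubini, there are points $a_k\to a$ such that $\nabla\psi$ is differentiable at $a_k+sd$ for almost all $s\in[0,1]$. Since $\int_0^1(1-s)\,ds=\frac12$, we can choose one such value $s_k$ with

$$\psi(a_k+d)-\psi(a_k)-\nabla\psi(a_k)^\top d=\int_0^1(1-s)\,d^\top\nabla^2\psi(a_k+sd)\,d\;ds\le\tfrac12d^\top\nabla^2\psi(a_k+s_kd)\,d.$$

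These Hessians are bounded. Along a subsequence, $a_k+s_kd\to c$ and $\nabla^2\psi(a_k+s_kd)\to B$. Then $B\in\partial^2\psi(c)$ by definition, and the inequality passes to the limit ∎

### 3.2. The second-order condition

Put

$$M(t,B)=D(t)+T(t)^\top B\,T(t),$$

$$R^+(t)=\{h\in\mathbb R^{n+q}\mid \nabla f_i(t,w^0(t))^\top h=0\text{ whenever }\lambda_i(t)>0\}.$$

The last hypothesis is:

**(S)** $h^\top M(t,B)h<0$ for all $t\in\bar\Omega$, $B\in\partial^2L(t,\zeta^0(t))$ and $h\in R^+(t)\setminus\{0\}$.

To compare this with [14], note that the $f_i$ are $C^2$ in $w$, so that

$$\partial^2L(t,\zeta)=\partial^2H(t,\zeta)+\begin{pmatrix}\sum_i\lambda_i(t)\nabla^2f_i(t,w)&0\\0&0\end{pmatrix}. \tag{9}$$

If $B$ corresponds to $A\in\partial^2H(t,\zeta^0(t))$ in (9), block multiplication gives

$$M(t,B)=\begin{pmatrix}M_{11}&M_{12}\\M_{12}^\top&A_{vv}\end{pmatrix}+\sum_{i:\,\lambda_i(t)>0}\lambda_i(t)\nabla^2f_i(t,w^0(t)),$$

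where

$$M_{11}=A_{\xi\xi}+\sum_\alpha\bigl(Q^\alpha_{t_\alpha}+Q^\alpha A_{\eta^\alpha\xi}+A_{\xi\eta^\alpha}Q^\alpha\bigr)+\sum_{\alpha,\beta}Q^\alpha A_{\eta^\alpha\eta^\beta}Q^\beta,\qquad M_{12}=A_{\xi v}+\sum_\alpha Q^\alpha A_{\eta^\alpha v}.$$

Each of these matrices occurs in [14, (30)]. Hence the definiteness condition [14, (31)] implies (S).

**Assertion 4.** *Assume (W), (K) and (S), and let $\lambda$ be continuous. Then there is a $\gamma>0$ such that*

$$E(t,h)+\gamma|h|^2\le\sum_{i=1}^l|\phi_i(t,h)|\qquad\text{for all }t\in\bar\Omega,\ |h|\le\gamma. \tag{10}$$

**Proof.** Both sides vanish at $h=0$. If the claim is false, then for each $k$ the inequality with $\gamma=1/k$ fails at some $t_k\in\bar\Omega$ and $h_k=s_ke_k$, where $0<s_k\le1/k$ and $|e_k|=1$.

Since $T$ is bounded, for large $k$ we may apply Assertion 3 to $L(t_k,\cdot)$ with $a=\zeta^0(t_k)$ and $d=T(t_k)h_k$. By (7), this gives points $\zeta_k$ with $\zeta_k-\zeta^0(t_k)\to0$ and matrices $B_k\in\partial^2L(t_k,\zeta_k)$ such that

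$$0\le\sum_{i=1}^l|\phi_i(t_k,s_ke_k)|<s_k^2\Big(\tfrac12e_k^\top M(t_k,B_k)e_k+\tfrac1k\Big). \tag{11}$$

By (W), (9) and the continuity of $\lambda$, the mapping $\partial^2L$ has closed graph and is locally bounded. So along a subsequence

$$t_k\to t,\qquad e_k\to e,\qquad B_k\to B\in\partial^2L(t,\zeta^0(t)).$$

Dividing (11) by $s_k^2$, we obtain $e^\top M(t,B)e\ge0$.

Dividing (11) by $s_k$ instead, we obtain $\phi_i(t_k,s_ke_k)/s_k\to0$ for each $i$. As $\phi_i(t_k,0)=0$, the mean value theorem shows that this limit equals $\lambda_i(t)\nabla f_i(t,w^0(t))^\top e$. Thus the unit vector $e$ lies in $R^+(t)$, which contradicts (S) ∎

**Remark.** For a single program, arguing with normalized increments is the classical proof of second-order sufficiency (FIACCO and MCCORMICK [2]; for $C^{1,1}$ data see [7]). The right-hand side of (10) is an exact penalty term, cf. HAN and MANGASARIAN [4]. Its weights $\lambda_i(t)$ are what allow $t$ to move along the sequence at no extra cost. Uniform quadratic growth for smooth parametric problems is also treated in [11] and, under strict complementarity, in [6, Theorem 4.2].

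We now obtain Theorem 2 of [14], together with a growth estimate.

**Theorem.** *Let $(x^0,u^0)$ be admissible for (P), with $u^0$ continuous on $\bar\Omega$. Suppose that (W), (LICQ), (K) and (S) hold for some $C^1$ vector functions $p^\alpha$, symmetric $C^1$ matrix functions $Q^\alpha$ and multipliers $\lambda_i$. Then there is a $\gamma>0$ such that*

$$J(x,u)\ge J(x^0,u^0)+\gamma\int_\Omega\bigl(|x-x^0|^2+|u-u^0|^2\bigr)\,dt \tag{12}$$

*for every admissible pair with $\sup|x-x^0|<\gamma/2$ and $\sup|u-u^0|<\gamma/2$. In particular, $(x^0,u^0)$ is a weak local minimum of (P).*

**Proof.** By Assertion 2, $\lambda$ is continuous, so Assertion 4 provides $\gamma$. For a pair as in the statement, $h(t)=(x(t),u(t))-w^0(t)$ satisfies $|h(t)|\le\gamma$. By (3) and (6), $\phi_i(t,h(t))\ge0$ a.e. Therefore (10) shows that the integrand in (8) is at least $\gamma|h(t)|^2$ a.e., and (12) follows ∎

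**Remark.** Condition (LICQ) was used only in Assertion 2. The theorem therefore remains true without it if the given multipliers are continuous.

**Remark.** The partial symbols $\partial^2_{\xi,\xi}H,\ \partial^2_{\xi,v}H,\dots$ in [14, (30)] are not defined separately there. We have read them as the blocks of the joint generalized Hessian in (W). They cannot mean generalized derivatives taken with the other variables frozen, because the theorem would then be false.

To see this, take $n=1$, $q=m$, $g_\alpha=v_\alpha$, no restrictions, and $\varphi,x^0,u^0,p,Q$ all zero. Let $r=\xi^2+|v|^2-c\,\chi(\xi,v)$. Here $\chi\ge0$ is positively homogeneous of degree two and smooth off the origin. It vanishes on conic neighbourhoods of $\{\xi=0\}$ and $\{v=0\}$, and is positive where $|\xi|=|v|\ne0$. Then (W) and (K) hold, and the frozen derivatives give the matrix $-2I$ for every $c$. Now let $x\in C_c^\infty(\Omega)$ equal $e^{t_1}$ on a small ball, and let $u$ be its gradient. For large $c$ we have $J(sx,su)=s^2J(x,u)<0$ for all $s>0$, so $(0,0)$ is not a weak local minimum.
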